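\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{Recovering a Hidden Community by Belief Propagation:\\ A Short Proof of the $1/e$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A community of $K$ vertices is hidden in a random graph on $n$ vertices, with edge probability $p$ inside the community and $q$ elsewhere. Hajek, Wu and Xu proved that, in sparse graphs with $n^{1-o(1)}\le K\le o(n)$, belief propagation misclassifies only $o(K)$ vertices after $\log^* n+O(1)$ iterations if $\lambda=K^2(p-q)^2/((n-K)q)$ exceeds $1/e$. We give a short, self-contained proof of their theorem, with the same hypotheses, iteration count and error bounds. The core is one application of the Cauchy--Schwarz inequality to a damped likelihood ratio. It yields a closed recursive inequality that is valid at every signal strength, so the martingale, thinning and continuity arguments of the original proof are not needed. The passage from trees to graphs is a direct count. The converse for local algorithms at $\lambda\le 1/e$ follows from the same formulas, without a central limit theorem.
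\end{abstract}

\section{Introduction}

Locating a small, unusually dense part of a large network is a basic problem of inference on graphs. Its standard probabilistic formulation is the block model with one community.

\begin{definition}[Planted dense subgraph model]
Let $0<q\le p\le1$, and let $C^*\subset[n]$ be deterministic or random. Given $C^*$, the graph $G=([n],E)$ contains each pair $\{i,j\}$ independently, with probability $p$ if $\{i,j\}\subset C^*$ and $q$ otherwise.
\end{definition}

The estimator knows $p$, $q$ and a nominal community size $K$, all of which depend on $n$.

\begin{definition}[Weak recovery]
An estimator $\hat C=\hat C(G)$ achieves \emph{weak recovery} if $|\hat C\triangle C^*|/K\to0$ in probability.
\end{definition}

The relevant signal-to-noise ratio is
\[
\lambda=\frac{K^2(p-q)^2}{(n-K)q},
\]
and the Kesten--Stigum threshold is at $\lambda=1$. The main theorem of Hajek, Wu and Xu \cite[Theorem~1]{HWX} says that belief propagation (BP) achieves weak recovery as soon as $\lambda>1/e$, in time $O(|E|\log^*n)$. The purpose of this paper is to prove that theorem more simply.

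On the Poisson tree that approximates $G$ locally, the progress of BP after $t$ iterations is measured by a number $s_t$, which satisfies $s_{t+1}\le\lambda e^{s_t}$. The map $s\mapsto\lambda e^s$ has no fixed point exactly when $\lambda>1/e$, so the work lies in reversing this inequality. In \cite{HWX} an approximate reverse is obtained from the third moment of the likelihood ratio, but only while $s_t$ is below a cutoff of order $\log(n/K)$. The final error bound needs one more step, taken from the cutoff, and the sequence may jump over it. To deal with this, \cite{HWX} randomly thins one generation of the tree, proves that the resulting quantities are monotone and continuous in the thinning parameter, and tunes the parameter to hit the cutoff exactly.

Our proof leaves the tree alone. By the Cauchy--Schwarz inequality, \emph{every} statistic of the tree gives a lower bound on $s_{t+1}$ through its first two moments. The likelihood ratio is proportional to a product $\prod_i(1+h(x_i))$ over the subtrees $x_i$ of the root, and we use the damped product $\prod_i(1+\theta h(x_i))$. A three-line computation gives
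\[
\frac{\lambda}{s_{t+1}}\le e^{-y}+\frac{K}{n-K}\,e^{(p/q)y}\qquad\text{for every }y\in[0,s_t].
\]
Since $y$ is ours to choose, a large value of $s_t$ can never hurt, and the inequality can simply be iterated.

We also shorten the passage to the graph. In place of a coupling built generation by generation, we bound from below the probability of each possible tree neighborhood. This one estimate accounts for cycles, the Poisson approximation and a random community size together. No outside result is used beyond elementary inequalities and linear-time selection.

\section{Related work}

The constant $1/e$ appears in the work of Deshpande and Montanari \cite{DM} on planted cliques. Montanari \cite{Mon} found it for a community in a sparse graph, letting $n\to\infty$ before $K/n\to0$. Weak recovery for $K=o(n)$ needs a growing number of iterations and is due to \cite{HWX}. Side information was added in \cite{KACS,SN}. The analysis of Saad and Nosratinia \cite[Lemmas~6--8 and~10]{SN} follows \cite{HWX}, with the same cutoff, monotonicity lemma and coupling. Sohn and Wein \cite{SW} established the corresponding threshold for low-degree polynomials, a different class of estimators.

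From \cite{HWX} we keep the reduction to a Poisson tree, the quantity $s_t$ (there written $\lambda b_t$), its comparison with a tower of exponentials, the use of the Bhattacharyya coefficient, and the rounding to a set of size $K$. The upper recursion used in the converse is also theirs. All of these are proved below.

Bounding a $\chi^2$-type divergence by two moments of a trial statistic is classical, going back to Hammersley and to Chapman and Robbins \cite{CR}. On trees it has been used with linear statistics to reach the Kesten--Stigum threshold \cite{EKPS,MP}. What is new here is the choice of a damped product as the statistic, and the resulting Lemma~\ref{lem:step}. Computing the probability of a given ordered tree is a standard route to local convergence \cite[Chapter~2]{vdH}. Lemma~\ref{lem:count} is a quantitative, one-sided form of that computation, and it replaces the coupling that \cite{HWX} adapted from \cite{MNS}.

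The paper \cite{HWX} also treats exact recovery and linear message passing, which we do not revisit.

\section{Main results}

We work in the regime of \cite{HWX}.

\begin{assumption}\label{ass}
The parameter $\lambda$ is a positive constant, $1\le p/q=O(1)$, and $n^{1-o(1)}\le K\le o(n)$.
\end{assumption}

Throughout, $n$ is large enough that $K< n/2$, and
\[
c=\frac pq,\qquad \nu=\log\frac{n-K}{K},\qquad \eps=e^{-\nu}=\frac{K}{n-K},\qquad \Delta=\big||C^*|-K\big|.
\]
Let $w_0=1$ and $w_{k+1}=e^{w_k}$. The iterated logarithm $\log^*\nu$ is the least $k$ with $w_k\ge\nu$. Write $\sigma_i$ for the indicator of $i\in C^*$ and $\partial i$ for the set of neighbors of $i$. The BP messages and beliefs are given by $R^0_{i\to j}=0$ and
\begin{equation}\label{eq:BP}
R^{t+1}_{i\to j}=-K(p-q)+\sum_{\ell\in\partial i\setminus\{j\}}\Phi(R^t_{\ell\to i}),\qquad
R^{t+1}_{i}=-K(p-q)+\sum_{\ell\in\partial i}\Phi(R^t_{\ell\to i}),
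\end{equation}
where $\Phi(z)=\log\frac{1+c\eps e^z}{1+\eps e^z}$.

\begin{algorithm}[htb]
\caption{Belief propagation, as in \cite{HWX}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: the graph $G$, the parameters $K,p,q$, and a number of iterations $t_f$.
\STATE Compute the beliefs $R_i^{t_f}$, $i\in[n]$, from \eqref{eq:BP}.
\STATE Output a set $\hat C$ of $K$ vertices with the largest beliefs, breaking ties arbitrarily.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{HWX}}]\label{thm:main}
Let Assumption~\ref{ass} hold with $\lambda>1/e$, and let $(np)^{\log^*\nu}=n^{o(1)}$. Run Algorithm~\ref{alg} with
\[
t_f=\bar t_0+\log^*\nu+2,\qquad \bar t_0=\lceil 8/\log(e\lambda)\rceil .
\]
For each $r>0$ there is $\nu_0(r)$ such that, whenever $\nu\ge\nu_0(r)$,
\begin{equation}\label{eq:main}
\E|\hat C\triangle C^*|\le n^{o(1)}(1+\E\Delta)+2Ke^{-r\nu}.
\end{equation}
The first term is $n^{o(1)}$ if $|C^*|\equiv K$. It is at most $n^{1/2+o(1)}$ if $\P\{\Delta\ge\sqrt{3K\log n}\}\le n^{-1/2+o(1)}$. In both cases $\E|\hat C\triangle C^*|=o(K)$. The running time is $O(|E|\log^*n)$.
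\end{theorem}

The constant $\nu_0(r)$ may also depend on $\lambda$ and on the bound for $p/q$. As in \cite{HWX}, the running time omits an additive $O(n)$, which is negligible because $|E|/n\to\infty$ in probability.

The converse takes little extra work, so we include it. Call an estimator \emph{$t$-local} if its decision at each vertex $u$ is based on the subgraph induced by the vertices within distance $t$ of $u$.

\begin{theorem}[Converse for local algorithms; cf.\ {\cite[Theorem~3]{HWX}}]\label{thm:conv}
Let Assumption~\ref{ass} hold with $\lambda\le1/e$, and let $C^*$ be a uniformly random set of size $K$. If $\hat C$ is $t_f$-local, where $t_f\ge1$ and $(2+np)^{t_f}=n^{o(1)}$, then
\[
\E|\hat C\triangle C^*|\ge K(1-e\eps/4)-n^{o(1)}=(1-o(1))K,
\]
and for every vertex $u$,
\[
\P\{u\in\hat C\mid\sigma_u=0\}+\P\{u\notin\hat C\mid\sigma_u=1\}\ge\tfrac12e^{-1/4}-n^{-1+o(1)}.
\]
\end{theorem}

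\section{Inference on a Poisson tree by belief propagation}

Put $n_1=K$ and $n_0=n-K$. For $a,b\in\{0,1\}$ let $p_{ab}=p$ if $a=b=1$ and $p_{ab}=q$ otherwise, and let $d_a=\sum_bn_bp_{ab}$. In the \emph{Poisson tree}, a vertex with label $a$ has an ordered list of $\mathrm{Pois}(d_a)$ children, each of which independently receives label $b$ with probability $n_bp_{ab}/d_a$. The task is to infer the label of the root from the unlabeled tree.

Let $\T_t$ be the countable set of finite ordered rooted trees of height at most $t$. Let $P_a^t$ be the law on $\T_t$ of the unlabeled Poisson tree cut at depth $t$, when the root has label $a$. We write $\E_a$ for the corresponding expectation, the depth being clear from the integrand. The likelihood ratio is $L_t=P_1^t/P_0^t$, with $L_0=1$.

An element of $\T_{t+1}$ is a list $(x_1,\dots,x_N)$ of elements of $\T_t$, and
\begin{equation}\label{eq:law}
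P_a^{t+1}(x_1,\dots,x_N)=\frac{e^{-d_a}}{N!}\prod_{i=1}^N\mu_a(x_i),\qquad\text{where }\mu_a=\sum_bn_bp_{ab}P_b^t .
\end{equation}
The measure $\mu_a$ has mass $d_a$. Summing over all lists therefore gives, for bounded $f$,
\begin{equation}\label{eq:prod}
\E_a\prod_{i=1}^N\big(1+f(x_i)\big)=\exp\int f\,d\mu_a .
\end{equation}
Define
\[
h=(c-1)\frac{\eps L_t}{1+\eps L_t},\qquad s_t=\int h^2\,d\mu_0 ,
\]
and note that $1\le1+h\le c$. The dependence of $h$ and $\mu_a$ on $t$ is suppressed.

\begin{lemma}\label{lem:LR}
For $t\ge0$ we have $\mu_1=(1+h)\mu_0$ and $\int h\,d\mu_0=K(p-q)$. Moreover,
\begin{equation}\label{eq:LR}
L_{t+1}(x_1,\dots,x_N)=e^{-K(p-q)}\prod_{i=1}^N\big(1+h(x_i)\big),\qquad
s_t=\lambda\,\E_0\frac{L_t^2}{1+\eps L_t}>0 .
\end{equation}
\end{lemma}

\begin{proof}
By definition, $\mu_0=(n-K)q(1+\eps L_t)P_0^t$ and $\mu_1=(n-K)q(1+c\eps L_t)P_0^t$. Their ratio is $1+h$, and their masses differ by $d_1-d_0=K(p-q)$. The formula for $L_{t+1}$ now follows from \eqref{eq:law}. The formula for $s_t$ follows from $(n-K)q(c-1)^2\eps^2=\lambda$.
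\end{proof}

Since $\log(1+h)=\Phi(\log L_t)$, the recursion for $\log L_t$ is the BP update \eqref{eq:BP}.

\subsection{A recursive inequality via damped likelihood ratios}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:step}
For all $t\ge0$ and $0\le y\le s_t$,
\[
\frac{\lambda}{s_{t+1}}\le e^{-y}+\eps e^{cy^2/s_t}\le e^{-y}+\eps e^{cy}.
\]
\end{lemma}

\begin{proof}
Let $\theta=y/s_t\in[0,1]$ and $g(x_1,\dots,x_N)=\prod_i(1+\theta h(x_i))$. By Cauchy--Schwarz and \eqref{eq:LR},
\begin{equation}\label{eq:CS}
(\E_1g)^2=(\E_0L_{t+1}g)^2\le\E_0\frac{L_{t+1}^2}{1+\eps L_{t+1}}\cdot\E_0\big[(1+\eps L_{t+1})g^2\big]
=\frac{s_{t+1}}{\lambda}\big(\E_0g^2+\eps\,\E_1g^2\big).
\end{equation}
Write $\kappa=\int h\,d\mu_0$. By \eqref{eq:prod} and $\mu_1=(1+h)\mu_0\le c\mu_0$,
\begin{align*}
\log\E_1g&=\textstyle\int\theta h\,d\mu_1=\theta\kappa+y,\\
\log\E_0g^2&=\textstyle\int(2\theta h+\theta^2h^2)\,d\mu_0=2\theta\kappa+\theta y\le2\theta\kappa+y,\\
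\log\E_1g^2&=\textstyle\int(2\theta h+\theta^2h^2)\,d\mu_1\le2\theta\kappa+2y+c\theta y.
\end{align*}
Dividing \eqref{eq:CS} by $(\E_1g)^2$ gives $\lambda/s_{t+1}\le e^{-y}+\eps e^{c\theta y}$.
\end{proof}

\subsection{Upper bound on classification error}

It remains to iterate a function of one real variable.

\begin{lemma}\label{lem:growth}
Suppose $\delta=\frac12\log(e\lambda)>0$ and $e^{-\nu/2}\le\delta$. Then $s_t\ge e^{\nu/(4c)-1}$ for all $t\ge\bar t_0+\log^*\nu+1$.
\end{lemma}

\begin{proof}
Let $M=\nu/(4c)$ and $F(y)=e^{y-1+\delta}$. The function $F$ is increasing, and $F(y)\ge y+\delta$. Apply Lemma~\ref{lem:step} with $y=\min\{s_t,M\}$. Since $\eps e^{(c+1)y}\le e^{-\nu/2}\le\delta$ and $\lambda=e^{2\delta-1}$,
\[
s_{t+1}\ge\frac{\lambda e^y}{1+\delta}\ge F(\min\{s_t,M\}).
\]
Let $y_0=0$ and $y_{t+1}=F(y_t)$. As $F(M)\ge M$, induction gives $s_t\ge\min\{y_t,F(M)\}$ for all $t$.

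The sequence $y_t$ increases by at least $\delta$ at each step, so $y_{\bar t_0}\ge4$. For $y\ge4$ we have $F(y)/2\ge e^{y-2}\ge e^{y/2}$, whence $y_{\bar t_0+k}/2\ge w_k$ for all $k\ge0$. Thus $y_t\ge\nu\ge M$ at $t=\bar t_0+\log^*\nu$. At all later times $y_t\ge F(M)$, and so $s_t\ge F(M)\ge e^{M-1}$.
\end{proof}

Let $\rho_t=\E_0\sqrt{L_t}$ be the Bhattacharyya coefficient. By Markov's inequality it bounds both errors of the test that declares label $1$ when $L_t\ge1$:
\begin{equation}\label{eq:errors}
P_0^t\{L_t\ge1\}\le\rho_t,\qquad P_1^t\{L_t<1\}\le\E_1L_t^{-1/2}=\rho_t .
\end{equation}
By \eqref{eq:prod} and Lemma~\ref{lem:LR},
\[
\log\rho_{t+1}=\int\Big(\sqrt{1+h}-1-\frac h2\Big)d\mu_0=-\frac12\int\frac{h^2}{(1+\sqrt{1+h})^2}\,d\mu_0 .
\]
The denominator lies between $4$ and $4c$, so
\begin{equation}\label{eq:rho}
e^{-s_t/8}\le\rho_{t+1}\le e^{-s_t/(8c)} .
\end{equation}

\subsection{Lower bounds on classification error}

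This subsection is needed only for Theorem~\ref{thm:conv}.

\begin{lemma}\label{lem:lower}
Suppose $\lambda\le1/e$ and $t\ge1$. For any test $\psi:\T_t\to[0,1]$, the error probabilities $\alpha=\E_0\psi$ and $\beta=\E_1(1-\psi)$ satisfy
\[
(n-K)\alpha+K\beta\ge K(1-e\eps/4),\qquad \alpha+\beta\ge\tfrac12e^{-1/4}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:prod} and Lemma~\ref{lem:LR}, $\E_0L_{j+1}^2=e^{s_j}$, and hence $s_{j+1}\le\lambda e^{s_j}$. Since $s_0\le\lambda$, it follows that $s_j\le1$ for all $j$. The first claim follows from
\[
1-\beta=\E_0L_t\psi\le\sqrt{e\alpha}\le\alpha/\eps+e\eps/4 .
\]
For the second, $\alpha+\beta\ge\E_0\min\{1,L_t\}$. So \eqref{eq:rho} and Cauchy--Schwarz give
\[
e^{-1/4}\le\rho_t^2\le\E_0\min\{1,L_t\}\cdot\E_0\max\{1,L_t\}\le2(\alpha+\beta).\qedhere
\]
\end{proof}

\section{Proofs of the main results}

The \emph{computation tree} $T_u^t\in\T_t$ has one vertex for each non-backtracking walk in $G$ that starts at $u$ and has length at most $t$. The children of a walk are its one-step extensions, listed in an independent, uniformly random order. Unrolling \eqref{eq:BP} and comparing with \eqref{eq:LR} shows that, on every graph,
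\[
R_u^t=\log L_t(T_u^t).
\]
Let $I_u^t$ be the event that these walks all have different endpoints. Lemma~\ref{lem:count} in the appendix shows that, for every $f:\T_t\to[0,1]$,
\begin{equation}\label{eq:transfer}
\E\big[f(T_u^t)\mathbf 1_{I_u^t}\,\big|\,C^*\big]\ge\E_{\sigma_u}f-(1+\Delta)\eta_t,\qquad\text{where }\eta_t=\frac{(2+np)^{2t+2}}{K}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_0=\{u:R_u^{t_f}\ge0\}$. Apply \eqref{eq:transfer} to the indicator that the test in \eqref{eq:errors} returns $\sigma_u$. It shows that, given $C^*$, each vertex lies in $C_0\triangle C^*$ with probability at most $\rho_{t_f}+(1+\Delta)\eta_{t_f}$.

One of the sets $\hat C$, $C_0$ contains the other, so $|\hat C\triangle C_0|=\big|K-|C_0|\big|\le\Delta+|C_0\triangle C^*|$. Therefore
\begin{equation}\label{eq:total}
\E|\hat C\triangle C^*|\le\E\Delta+2\,\E|C_0\triangle C^*|\le\E\Delta+2n\eta_{t_f}(1+\E\Delta)+2n\rho_{t_f}.
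\end{equation}
We have $np\ge(n-K)q=\lambda e^{2\nu}/(c-1)^2\to\infty$ and $t_f=O(\log^*\nu)$, so
\[
n\eta_{t_f}\le\frac nK\,(np)^{O(\log^*\nu)}=n^{o(1)}.
\]
Since $c$ is bounded, Lemma~\ref{lem:growth} and \eqref{eq:rho} give, for all $\nu$ above some $\nu_0(r)$,
\[
n\rho_{t_f}\le K(1+e^\nu)\exp\Big(-\frac{e^{\nu/(4c)-1}}{8c}\Big)\le Ke^{-r\nu}.
\]
This proves \eqref{eq:main}. If $|C^*|\equiv K$, then $\Delta=0$. Under the tail assumption, $\Delta\le n$ gives $\E\Delta\le\sqrt{3K\log n}+n\cdot n^{-1/2+o(1)}=n^{1/2+o(1)}$. In both cases the bound is $o(K)$, because $K=n^{1-o(1)}$ and $\nu\to\infty$.

Finally, $R_{i\to j}^{t+1}=R_i^{t+1}-\Phi(R^t_{j\to i})$, so each of the $O(\log^*n)$ iterations takes $O(|E|)$ operations. The $K$ largest beliefs can be selected in linear time.
\end{proof}

\begin{remark}
One more iteration gives a much smaller error. For large $\nu$ we have $s_{t_f-1}\ge c\nu^2$, so Lemma~\ref{lem:step} with $y=\nu$ yields $\lambda/s_{t_f}\le(1+e)\eps\le4\eps$. By \eqref{eq:rho} and \eqref{eq:total}, after $t_f+1$ iterations the term $2Ke^{-r\nu}$ in \eqref{eq:main} can be replaced by
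\[
2n\exp\Big(-\frac{\lambda e^\nu}{32c}\Big)=2n\exp\Big(-\frac{K(p-q)^2}{32p}\Big).
\]
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $u$, and let $B$ be the rooted isomorphism class of the ball of radius $t_f$ about $u$. The law of $(G,\sigma)$ is invariant under permutations of $[n]$ that fix $u$. Hence, given $B$ and $\sigma_u$, the names of the other vertices in the ball are uniformly distributed, and $\P\{u\in\hat C\mid B,\sigma_u\}$ is a function $\psi(B)$ of $B$ alone.

Let $t=t_f+1$. On $I_u^t$ the ball is isomorphic to $T_u^t$ cut at depth $t_f$, so we may regard $\psi$ as a test on $\T_t$. Let $\alpha,\beta$ be its error probabilities on the Poisson tree. Applying \eqref{eq:transfer} to $\psi$ and to $1-\psi$ gives
\[
\P\{u\in\hat C\mid\sigma_u=0\}\ge\alpha-\eta_t,\qquad\P\{u\notin\hat C\mid\sigma_u=1\}\ge\beta-\eta_t,
\]
and $\eta_t\le(2+np)^{6t_f}/K=n^{-1+o(1)}$. By Lemma~\ref{lem:lower}, adding these inequalities gives the second claim. Weighting them by $(n-K)/n$ and $K/n$ and summing over $u$ gives the first.
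\end{proof}

\appendix
\section{Counting lemma}

\begin{lemma}\label{lem:count}
If $1\le K\le n/2$, then \eqref{eq:transfer} holds for every $C^*\subset[n]$, $u\in[n]$, $t\ge1$ and $f:\T_t\to[0,1]$.
\end{lemma}

\begin{proof}
Fix $C^*$, and give each walk in $T_u^t$ the label of its endpoint. Let $S$ be an ordered tree of height at most $t$, with $m$ vertices, labels $\tau_v$, and root label $\sigma_u$. Call a vertex $v$ \emph{inner} if its depth is less than $t$, and let $N_v$ be its number of children. Write $\pi(v)$ for the parent of $v$. The labeled Poisson tree with root label $\sigma_u$, cut at depth $t$, equals $S$ with probability
\[
Q(S)=\prod_{v\text{ inner}}\frac{e^{-d_{\tau_v}}}{N_v!}\prod_{v\ne\text{root}}n_{\tau_v}\,p_{\tau_{\pi(v)}\tau_v}.
\]

Consider the label-preserving injections $\phi:S\to[n]$ that send the root to $u$. Choosing the images one at a time and using $n_b\ge K$, we see that their number is at least
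\[
\prod_{v\ne\text{root}}(n_{\tau_v}-\Delta-m)_+\ \ge\ \Big(1-\frac{\Delta+m}{K}\Big)_+^m\prod_{v\ne\text{root}}n_{\tau_v}.
\]
Let $A_\phi$ be the event that, for every inner $v$, the neighbors of $\phi(v)$ in $G$ are exactly the images of the neighbors of $v$ in $S$, and the random order of the children agrees with their order in $S$. On $A_\phi$, the event $I_u^t$ holds, $T_u^t=S$ with its labels, and the walk at position $v$ ends at $\phi(v)$. In particular, the events $A_\phi$ are disjoint. Every pair that $A_\phi$ requires to be a non-edge contains the image of an inner vertex, so
\[
\P(A_\phi)\ge\prod_{v\ne\text{root}}p_{\tau_{\pi(v)}\tau_v}\prod_{v\text{ inner}}\Big(\frac1{N_v!}\prod_{j\in[n]}(1-p_{\tau_v\sigma_j})\Big).
\]
Now $1-x\ge e^{-x}(1-x^2)$ on $[0,1]$, and $\sum_jp_{a\sigma_j}\le d_a+\Delta p$. Hence the product over $j$ is at least $e^{-d_{\tau_v}}(1-\Delta p-np^2)_+$. Summing over $\phi$,
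\begin{align*}
\P\{T_u^t=S,\ I_u^t\}&\ge Q(S)\Big(1-m\Big(\frac{\Delta+m}{K}+\Delta p+np^2\Big)\Big)\\
&\ge Q(S)\Big(1-m^2\,\frac{(1+\Delta)(2+np)^2}{K}\Big).
\end{align*}

Multiply by $f(S)$, with the labels ignored, and sum over $S$. This gives \eqref{eq:transfer} once we check that $\E_Qm^2\le(2+np)^{2t}$. Let $Z_j$ be the size of generation $j$ in the Poisson tree. Given the first $j$ generations, $Z_{j+1}$ is Poisson with mean at most $npZ_j$, so its conditional second moment is at most $(npZ_j)^2+npZ_j\le(1+np)^2Z_j^2$. Therefore
\[
\|m\|_2\le\sum_{j=0}^t\|Z_j\|_2\le\sum_{j=0}^t(1+np)^j\le(2+np)^t.\qedhere
\]
\end{proof}

\end{document}
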